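# A Short Proof of the Iteration Complexity of Two Projection Methods for Monotone Linear Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Fu, He and Yuan established $O(1/t)$ convergence rates for two projection methods applied to a solvable monotone linear variational inequality, with relaxation factor in $]0,2[$. The ergodic rate concerns a restricted merit function, and the nonergodic rate concerns the smallest squared residual among the iterates. Both rest on one inequality, which was verified by a separate computation for each method. We obtain this inequality for both methods from an elementary comparison lemma and the expansion of two inner products. Their complexity bounds follow under the original assumptions, with a smaller constant in the ergodic iteration count.

**Keywords** Linear variational inequality · Projection and contraction methods · Convergence rate · Iteration complexity

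**Mathematics Subject Classification** 90C33 · 90C25 · 90C30

## 1 Introduction

Monotone linear variational inequalities (LVI) include convex quadratic programs, matrix games and monotone linear complementarity problems. If the feasible set admits an inexpensive projection, they can be solved by methods that use only projections and matrix–vector products; see [1] for background.

This paper concerns two such methods. The first is due to He [2] and, in a general metric, to Solodov and Tseng [3]. The second originates in the work of He [4,5]. It keeps the step size of the first, changes the direction, and adds a second projection. Chen, Fu, He and Yuan [6] proved worst-case $O(1/t)$ rates for both methods, assuming that a solution exists but requiring neither an error bound nor a bounded feasible set. Most of their proof is devoted to a one-step inequality, which they derive once for each method.

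Pairs of directions sharing a step size, called twin or geminate directions, are studied systematically in [7,8]. Following Nemirovski's analysis of the extragradient method [9], $O(1/t)$ rates for such pairs were obtained by Cai, Gu and He [10] for Lipschitz monotone operators, and by He [11] in a general framework. The usual treatment of the second method splits an inner product at the new iterate, estimates the pieces, and applies the step size rule again; see [6, Lemma 4.2] and [12, (3.79)–(3.81)]. The argument closest to ours is that of Dong, Jiang and Gibali [13, Lemma 3.3], which follows [10]. It completes a square to prove a contraction inequality, at solution points, for a related method of the second kind.

Our purpose is to simplify the proof of the results in [6], and we do so in two ways. First, we reduce the second method to the first by a lemma that involves neither the operator nor the step size. This lemma is an elementary instance of the three-point property of proximal steps [14], a standard tool also for model-based methods [15]. Second, we expand around the current iterate instead of the projected point. The remaining computation then has a single cross term, which cancels. The averaging and summation that turn the one-step inequality into rates are standard, and we follow [6,9] there. All facts used in the analysis are proved below.

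Section 2 states the problem and the methods, and Sect. 3 recalls the projection inequality and the measures of accuracy. Section 4 contains the new argument. The complexity bounds are deduced in Sect. 5, and Sect. 6 concludes.

## 2 Model and Projection Methods

Let $\Omega\subseteq\mathbb R^n$ be closed and convex, and let $F(u)=Mu+q$. We assume that $\langle w,Mw\rangle\ge0$ for all $w\in\mathbb R^n$, but $M$ need not be symmetric. The problem is to find $u^*\in\Omega$ with

$$\langle u-u^*,F(u^*)\rangle\ge0,\qquad\forall u\in\Omega. \tag{1}$$

We assume that its solution set $\Omega^*$ is nonempty.

Fix a symmetric positive definite matrix $G$, and put $\|u\|_G^2=\langle u,Gu\rangle$. The projections onto $\Omega$ in the $G$-norm and in the Euclidean norm $\|\cdot\|$ are denoted by $P_{[\Omega,G]}$ and $P_\Omega$, and $\|\cdot\|_2$ is the spectral norm. Given $u^k\in\mathbb R^n$, define

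$$\tilde u^k=P_\Omega[u^k-F(u^k)],\qquad e^k=u^k-\tilde u^k,\qquad d^k=(I+M^T)e^k,\qquad \alpha_k=\frac{\|e^k\|^2}{\|G^{-1}d^k\|_G^2}. \tag{2}$$

Starting from any $u^0\in\mathbb R^n$, with a relaxation factor $\gamma>0$, the two methods are

$$\text{(Algorithm-I)}\qquad u^{k+1}=u^k-\gamma\alpha_kG^{-1}d^k, \tag{3}$$

$$\text{(Algorithm-II)}\qquad u^{k+1}=P_{[\Omega,G]}\big\{u^k-\gamma\alpha_kG^{-1}[F(u^k)+M^Te^k]\big\}. \tag{4}$$

Put $\alpha_{\min}=1/\|(I+M)G^{-1}(I+M)^T\|_2$. Since $\langle e^k,d^k\rangle\ge\|e^k\|^2$, the step size is well defined when $e^k\ne0$. When $e^k=0$, the point $u^k$ solves (1), and we set $\alpha_k=\alpha_{\min}$ to avoid a separate case. The denominator in (2) equals $\langle e^k,(I+M)G^{-1}(I+M)^Te^k\rangle$, so we always have

$$\alpha_k\|G^{-1}d^k\|_G^2=\|e^k\|^2\qquad\text{and}\qquad\alpha_k\ge\alpha_{\min}. \tag{5}$$

## 3 Preliminaries

### 3.1 The Projection Inequality

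The optimality condition for $z=P_{[\Omega,G]}(v)$ is

$$\langle u-z,G(z-v)\rangle\ge0,\qquad\forall u\in\Omega. \tag{6}$$

By expanding $\|(u-z)+(z-v)\|_G^2$, we can write it equivalently as

$$\|u-z\|_G^2\le\|u-v\|_G^2-\|z-v\|_G^2,\qquad\forall u\in\Omega. \tag{7}$$

### 3.2 Approximate Solutions

We use the two measures of accuracy of [6]. A point $v\in\Omega$ is an $\epsilon$-approximate solution in the sense of the restricted merit function if

$$\sup_{u\in\mathcal D(v)}\langle v-u,F(u)\rangle\le\epsilon,\qquad\text{where }\ \mathcal D(v)=\{u\in\Omega:\|u-v\|_G\le1\}. \tag{8}$$

An iterate $u^k$ is an $\epsilon$-approximate solution in the sense of the residual if $\|e^k\|^2\le\epsilon$.

## 4 Two Lemmas

The goal of this section is to show that both algorithms satisfy

$$2\gamma\alpha_k\langle\tilde u^k-u,F(u)\rangle+\gamma(2-\gamma)\alpha_k\|e^k\|^2\le\|u-u^k\|_G^2-\|u-u^{k+1}\|_G^2,\qquad\forall u\in\Omega. \tag{9}$$

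This is inequality (14) of [6]. The first lemma removes the need to distinguish between the algorithms.

**Lemma 4.1** *Let $p,s,y\in\mathbb R^n$, and suppose that $\langle u-y,s\rangle\ge0$ for all $u\in\Omega$. If $z=p$ or $z=P_{[\Omega,G]}(p-G^{-1}s)$, then*

$$\|u-z\|_G^2\le\|u-p\|_G^2+2\langle u-y,s\rangle,\qquad\forall u\in\Omega. \tag{10}$$

*Proof* For $z=p$, this is the hypothesis. In the other case, let $v=p-G^{-1}s$ and denote the right-hand side of (10) by $Q(u)$. The function $Q$ differs from $\|\cdot-v\|_G^2$ by a constant, and $Q(z)\ge0$ because $z\in\Omega$. Hence (7) gives $\|u-z\|_G^2\le Q(u)-Q(z)\le Q(u)$. □

It remains to evaluate the right-hand side of (10).

**Lemma 4.2** *For any $u^k\in\mathbb R^n$ and any $\gamma>0$, the point $u^{k+1}$ given by (3) or (4) satisfies (9).*

*Proof* Write $e=e^k$, $d=d^k$, and put

$$\tau=\gamma\alpha_k,\qquad p=u^k-\tau G^{-1}d,\qquad r=F(u^k)-e.$$

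Algorithm-I returns $p$. Since $d+r=F(u^k)+M^Te$, Algorithm-II returns $P_{[\Omega,G]}(p-\tau G^{-1}r)$. Moreover, $r=\tilde u^k-[u^k-F(u^k)]$, so the Euclidean case of (6) gives $\langle u-\tilde u^k,r\rangle\ge0$ on $\Omega$. Thus Lemma 4.1 applies with $s=\tau r$ and $y=\tilde u^k$.

Let $u\in\Omega$ and $w=u-u^k$. By (10) and (5),

$$\begin{aligned}\|u-u^{k+1}\|_G^2&\le\|w+\tau G^{-1}d\|_G^2+2\tau\langle u-\tilde u^k,r\rangle\\&=\|w\|_G^2+2\tau\langle w,d\rangle+\gamma\tau\|e\|^2+2\tau\langle u-\tilde u^k,r\rangle.\end{aligned} \tag{11}$$

Since $u-\tilde u^k=e+w$ and $r=F(u)-(e+Mw)$, we also have

$$\begin{aligned}\langle u-\tilde u^k,r\rangle&=\langle u-\tilde u^k,F(u)\rangle-\langle e+w,e+Mw\rangle\\&=\langle u-\tilde u^k,F(u)\rangle-\|e\|^2-\langle w,d\rangle-\langle w,Mw\rangle.\end{aligned} \tag{12}$$

When (12) is inserted into (11), the terms $\langle w,d\rangle$ cancel. Dropping $-2\tau\langle w,Mw\rangle\le0$ leaves (9). □

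*Remark 4.1* These two proofs replace the computations (15)–(25) of [6]. There, for each algorithm, the Cauchy–Schwarz inequality for the seminorm of $M+M^T$ produces an error term, which a further calculation cancels. Algorithm-II also needs a splitting at $u^{k+1}$ and a second Cauchy–Schwarz estimate. None of these steps occurs here, and the step size rule and monotonicity are each used once for the two algorithms together.

For Algorithm-II, the term $Q(z)$ discarded in Lemma 4.1 is at least $\|u^{k+1}-p\|_G^2$. This additional decrease is known for methods of the second kind; see [7,10] and [13, (29)].

**Corollary 4.1** *Let $\gamma\in\,]0,2]$ and $u^*\in\Omega^*$. For either algorithm and all $k\ge0$,*

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-\gamma(2-\gamma)\alpha_k\|e^k\|^2 \tag{13}$$

*and*

$$\alpha_k\|e^k\|^2\le\|u^k-u^*\|_G^2\le\|u^0-u^*\|_G^2. \tag{14}$$

*In particular, $\{u^k\}$ is strictly contractive with respect to $\Omega^*$ when $\gamma<2$.*

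*Proof* Take $u=u^*$ in (9). The first term is nonnegative by (1), which proves (13) and hence the second inequality in (14). For the first inequality, apply (13) to a single step from $u^k$ with relaxation factor $1$. This is legitimate because $u^k$ is arbitrary in Lemma 4.2, and $e^k$ and $\alpha_k$ are determined by $u^k$ alone. □

## 5 Estimates on Iteration Complexity

In this section, $\{u^k\}$ is generated by either algorithm, $u^*\in\Omega^*$ is arbitrary, and $R=\|u^0-u^*\|_G$.

### 5.1 The Ergodic Rate

For an integer $t\ge0$, define

$$\Upsilon_t=\sum_{k=0}^t\alpha_k,\qquad\tilde u_t=\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k\tilde u^k.$$

By convexity $\tilde u_t\in\Omega$, and by (5) $\Upsilon_t\ge\alpha_{\min}(t+1)$.

**Theorem 5.1** *If $\gamma\in\,]0,2]$, then for all $t\ge0$,*

$$\langle\tilde u_t-u,F(u)\rangle\le\frac{\|u-u^0\|_G^2}{2\gamma\Upsilon_t}\le\frac{\|u-u^0\|_G^2}{2\gamma\alpha_{\min}(t+1)},\qquad\forall u\in\Omega. \tag{15}$$

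*Proof* Drop the nonnegative term $\gamma(2-\gamma)\alpha_k\|e^k\|^2$ from (9), sum over $k=0,\dots,t$, and divide by $2\gamma\Upsilon_t$. □

To obtain an iteration count, we bound the numerator in (15) on $\mathcal D(\tilde u_t)$.

**Theorem 5.2** *Let $\gamma\in\,]0,2]$ and $\epsilon>0$, and put*

$$\kappa=\sqrt{\|G\|_2/\alpha_{\min}},\qquad C=(1+2R+\kappa R)^2.$$

*Then $\tilde u_t$ satisfies (8) as soon as the number $t+1$ of iterations is at least $\big\lceil C/(2\gamma\alpha_{\min}\epsilon)\big\rceil$.*

*Proof* By (14) and (5), $\|e^k\|_G^2\le\|G\|_2\|e^k\|^2\le\kappa^2R^2$. Hence

$$\|\tilde u^k-u^0\|_G\le\|e^k\|_G+\|u^k-u^*\|_G+\|u^*-u^0\|_G\le\kappa R+2R.$$

The convex combination $\tilde u_t$ obeys the same bound. Therefore $\|u-u^0\|_G^2\le C$ for all $u\in\mathcal D(\tilde u_t)$, and (15) gives the claim. □

*Remark 5.1* Theorem 5.2 of [6] gives the same count for $\gamma\in\,]0,2[$, with $C$ replaced by $3+9R^2+6\kappa^2R^2/(\gamma(2-\gamma))$. It follows from the theorem above, because the Cauchy–Schwarz inequality and $\gamma(2-\gamma)\le1$ yield

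$$C\le\Big(\frac13+\frac49+\frac16\Big)\big(3+9R^2+6\kappa^2R^2\big)<3+9R^2+\frac{6\kappa^2R^2}{\gamma(2-\gamma)}.$$

If $\Omega$ is bounded, taking the supremum in (15) over all of $\Omega$ gives the bound on the unrestricted merit function in [6, Remark 5.1].

### 5.2 The Nonergodic Rate

The last theorem contains Theorem 5.3 and Corollary 5.1 of [6].

**Theorem 5.3** *If $\gamma\in\,]0,2[$, then for all $t\ge0$,*

$$\min_{0\le k\le t}\|e^k\|^2\le\frac{R^2}{\gamma(2-\gamma)\alpha_{\min}(t+1)}. \tag{16}$$

*Thus, for any $\epsilon>0$, an iterate with $\|e^k\|^2\le\epsilon$ is found within $\big\lceil R^2/(\gamma(2-\gamma)\alpha_{\min}\epsilon)\big\rceil$ iterations. Moreover, the left-hand side of (16) is $o(1/t)$ as $t\to\infty$.*

*Proof* Summing (13) and using (5), we get

$$\gamma(2-\gamma)\alpha_{\min}\sum_{k=0}^\infty\|e^k\|^2\le R^2,$$

which implies (16). Since the series converges,

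$$\frac t2\min_{0\le k\le t}\|e^k\|^2\le\sum_{k=\lfloor t/2\rfloor+1}^{t}\|e^k\|^2\longrightarrow0.\qquad\square$$

## 6 Conclusions

We have recovered the ergodic and nonergodic complexity bounds of [6] for solvable monotone LVI, with an arbitrary symmetric positive definite $G$, an arbitrary starting point and any relaxation factor in $]0,2[$. Lemma 4.1 gives one upper bound for the new iterates of both methods, and the expansions (11) and (12) turn it into the one-step inequality. Since the lemma does not involve the operator, it may also shorten the analysis of other methods built on twin directions.
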